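# Influencers and the golden ratio: Susceptibility thresholds for co-evolving markets with production limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabiani and Simonetto model an advertising market as a network of followers driven by the variational equilibrium of a game among firms, and they look for a light tax that stabilizes it. We ask when the followers' susceptibility $\alpha$ alone guarantees convergence. We keep the production limits, budgets and income caps of the model. We assume nonnegative follower dynamics, diagonal cost weights and one strength per influencer.

With one influencer, every market converges exponentially if $\alpha<1/\varphi$, where $\varphi$ is the golden ratio. For every larger $\alpha<1$ and every tax ceiling below 100%, some market is unstable at all uniform tax rates up to the ceiling. With several influencers, disjoint audiences and a separate budget for each influencer, the threshold is $1/2$.

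For overlapping audiences we also assume a common state weight, and either separate budgets or equal strengths. The threshold is then $1/\varphi^2$ for two influencers. For $m$ influencers it is given by an extremal problem on 0/1 matrices, exactly for two-periodic data and within a factor $(1+1/m)^2$ for constant data. It decays as $m^{-(1/2+o(1))m}$.

## I. Introduction

Advertising on social networks closes a feedback loop: firms pay influencers according to current sales, and influencers change those sales. In the model of Fabiani and Simonetto [1], the followers obey linear dynamics and the firms play a generalized Nash game at each step. A regulator taxes the payments as lightly as a stability certificate allows.

That certificate depends on the firms' costs, which a regulator may not know. The model also has a parameter that describes the followers alone, their susceptibility $\alpha$. We ask for which $\alpha$ the market regulates itself, on every network and for every population of firms.

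### A. Motivating example: one saturated follower

Take a complete bipartite network with two large sides, whose members copy their neighbours with a discount $\alpha$. An influencer is followed by the whole left side and by one follower $o$ on the right. Suppose that the firms advertise until $o$ reaches its production limit.

Let $\xi_1,\xi_2$ be the deviations of the two sides from equilibrium. Peer influence would raise the purchases of $o$ by about $\alpha\xi_1$, so the firms cut advertising by that amount. The cut reaches the whole left side:
$$\xi_1^+\approx\alpha(\xi_2-\xi_1),\qquad \xi_2^+\approx\alpha\xi_1 .$$
This recursion has the eigenvalue $-\varphi\alpha$, and it involves neither the tax nor the firms' costs. We will show that, under our assumptions, no market with one influencer does worse.

### B. Related work and summary of contribution

The closest work is [1]. It includes production limits among the constraints of the game. However, its Lipschitz estimate [1, Lemma 2.4(ii)] is the one for a feasible set that does not move with the state, and it can fail when a limit binds (§V).

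Later certificates [2], [3] and stability filters [4] for receding-horizon games treat strongly monotone games with input constraints. State constraints are handled in [5] by adding a Lyapunov decrease constraint to the game. One-step competition on Friedkin–Johnsen networks is studied in [6] through potential games and spectral radii. Here the game is left unchanged, state constraints may bind, and the bounds hold for all networks at once.

Several ingredients are known:

- Active state constraints can destabilize a loop through its invariant zeros [7], [8].
- The golden ratio bounds the zeros of power series with coefficients in $[0,1]$ [9], [10]. It is also the joint spectral radius of a standard pair of shear matrices [11].
- Lemma 2.3(ii) adapts the fact that least-squares solutions are convex combinations of basic solutions [12], using sign arguments familiar from proximity theory [13].
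- The growth of inverses of 0/1 matrices was determined by Alon and Vu [14].

Under the assumptions of §II, our contributions are as follows:

- For one influencer and arbitrary firms, we prove that the critical susceptibility is $1/\varphi$. The game need not be monotone.
- For $m\ge2$ influencers with separate budgets, we prove that it is $1/2$ if the audiences are disjoint, or if they are nested and the state weight is common.
- For arbitrary audiences, a common state weight, and separate budgets or equal strengths, we give a formula for it. The formula is exact for two-periodic data. For constant data it is exact when $m\le2$, and correct within a factor $(1+1/m)^2$ in general.
- We show that, if either of these last two hypotheses is dropped, no positive threshold exists even for $m=2$.

All proofs are in the Appendix.

### Notation

We write $\varphi=(1+\sqrt5)/2$ and $J=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. The Euclidean and spectral norms are $\|\cdot\|$, and $\operatorname{spr}$ is the spectral radius. The vector $\mathbf 1_H$ is the indicator of a set $H$, and $e_j$ is a coordinate vector. Vector inequalities are entrywise.

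The set of invertible $m\times m$ matrices with entries in $\{0,1\}$ is $\mathcal M_m$. The set of $m\times2$ matrices whose rows are all $(1,0)$ or $(0,1)$ is $\mathcal C_m$.

## II. Problem description and preliminaries

### A. Mathematical formulation

We use the model of [1, §V], with $n$ followers, $m$ influencers and $N$ firms. Followers are linked by weights $w_{vv'}=w_{v'v}\ge0$. Influencer $h$ has a nonempty audience $S_h$ and, as in the experiments of [1], a single strength $w_h>0$. Firm $i$ pays $y_{ih}$ to influencer $h$. The regulator multiplies all payments by $\omega>0$, so the tax rate is $1-\omega$. Purchases evolve as
$$x_v^+=\alpha x_v+\tau\sum_{v'}w_{vv'}(x_{v'}-x_v)+\tau\sum_{h:\,v\in S_h}w_h\Big(\omega\sum_i y_{ih}-x_v\Big),$$
where $\tau>0$ is the sampling time. Let $E$ be the 0/1 matrix with columns $\mathbf 1_{S_h}$, and let $\kappa_h=\omega\tau w_h$. Then
$$x^+=Ax+Es,\qquad s_h=\kappa_h\sum_i y_{ih}.\tag{1}$$

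Given $x$, firm $i$ solves
$$\begin{aligned}\min_{y_i}\ \ &\tfrac12\|x^+-\bar x_i\|_{Q_i}^2+\tfrac12\|y_i\|_{R_i}^2\\ \text{s.t.}\ \ &0\le y_{ih}\le\bar y_{ih},\quad \sum_h y_{ih}\le\beta_i,\quad \sum_j y_{jh}\le\iota_h,\quad x^+\in\mathcal X=[0,c].\end{aligned}\tag{2}$$
Here $\bar y_{ih}\in[0,\infty)$ and $\beta_i\in(0,\infty]$ are budgets, $\iota_h>0$ are income caps, and $c$ is the vector of production limits. The firms play a variational generalized Nash equilibrium (v-GNE), in which the shared constraints carry common multipliers. A *co-evolutionary equilibrium* is a fixed point of the resulting closed loop, together with its v-GNE.

We call these data, with $\omega$ left free, a *market*. Three properties will be used:

- Budgets are *separate* if $\beta_i=\infty$ for all $i$. For $m=1$ this is no restriction.
- A market is *aligned* if $Q_1=\dots=Q_N$, and either budgets are separate or $w_1=\dots=w_m$. Set points, budgets and the matrices $R_i$ may still differ.
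- In a *seasonal* market, the limits and set points may alternate between two values. All other markets have constant data.

### B. Technical preliminaries

Let $d_v=\sum_{v'}w_{vv'}+\sum_{h:v\in S_h}w_h$ be the degree of follower $v$, and let $\gamma=\tau\max_v d_v$.

**Standing Assumption 2.1.**

(i) $\gamma\le\alpha<1$.

(ii) The matrices $Q_i,R_i$ are diagonal, with positive diagonal entries $q_{iv},r_{ih}$.

(iii) $\bar x_i\in\mathcal X$ and $Ac\le c$. For alternating limits $c,c'$, the last condition is replaced by $Ac\le c'$ and $Ac'\le c$. □

The inequality $\gamma\le\alpha$ says that $A$ is entrywise nonnegative. It gives
$$A=(\alpha-\gamma)I+\gamma P,\qquad P\ge0,\quad P\mathbf 1\le\mathbf 1.\tag{3}$$
By (iii), $y=0$ is always feasible. The feasible set is therefore a nonempty polytope, and a v-GNE exists [15, Cor. 2.2.5].

We say that a market has *rate* $\rho$ if, for every $\omega>0$, any two closed-loop trajectories satisfy
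$$\|x_k-x_k'\|_\infty\le2\rho^k\|x_0-x_0'\|_\infty .$$
If $\rho<1$ and the data are constant, an iterate of the closed-loop map is a contraction of $\mathcal X$. There is then a unique equilibrium state, and it is globally exponentially stable. A seasonal market converges likewise to a unique two-periodic trajectory.

**Definition 2.2** (Critical susceptibility). A class of markets is *fragile* at $\alpha$ if, for every $\underline\omega>0$, it contains a market with susceptibility $\alpha$ that has a Lyapunov-unstable equilibrium for all $\omega\ge\underline\omega$. The class has *critical susceptibility* $\alpha^*$ if all its markets with $\alpha<\alpha^*$ have a rate below one, and it is fragile at every $\alpha\in(\alpha^*,1)$. □

The floor $\underline\omega$ is needed because budgets are finite. In a fixed market with $Ac<c$, the production limits stop binding as $\omega\to0$.

Our upper bounds rest on a description of the firms' response in which their data do not appear.

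**Lemma 2.3.** Consider v-GNE of (2) at two states. Let $\Delta$ denote differences between them, and let $z=A\Delta x$.

(i) If budgets are separate and audiences are pairwise disjoint, then $-\Delta s_h$ lies in the convex hull of $\{0\}\cup\{z_v:v\in S_h\}$.

(ii) If the market is aligned, then $\Delta s$ is a convex combination of vectors $-M^{-1}\zeta$, where $M\in\mathcal M_m$ and each entry of $\zeta$ is zero or an entry of $z$. With separate budgets, each equation of $Ms=-\zeta$ can be taken to be $s_h=0$ or $(Es)_v=-z_v$.

(iii) In both cases, the v-GNE is unique and Lipschitz in $x$. □

By (iii), the payments converge at the same exponential rate as the state in all the convergence results below.

## III. Closed-loop analysis with one influencer

### A. Preliminary discussion

We first extend the motivating example to any number of influencers. The rows of $M$ below record whom the saturated followers follow.

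**Lemma 3.1.** Fix $0<\gamma\le\alpha<1$, $\underline\omega>0$, $N\ge1$, $M\in\mathcal M_m$, $C\in\{0,1\}^{m\times2}$ and $D\in\mathcal C_m$.

(i) Suppose that, for some $\Sigma\in\{I,J\}$,
$$\operatorname{spr}\big((\alpha-\gamma)I+\gamma(\Sigma-C^\top M^{-1}D)\big)>1 .$$
Then some market with these $\alpha,\gamma,N$ has an equilibrium that is unstable for all $\omega\ge\underline\omega$. Every row of its matrix $E$ is a row of $M$ or of $C^\top$.

(ii) If $\gamma=\alpha$, $C\in\mathcal C_m$ and $\alpha\|I-C^\top M^{-1}D\|>1$, then some seasonal market has such an equilibrium.

In both cases the follower graph is connected and unweighted, all strengths are one, budgets are separate, and the firms are identical with $Q_i=I$. □

### B. Certificates

**Theorem 3.2.** Every market with one influencer has rate
$$\rho=\frac{\gamma+\sqrt{\gamma^2+4\alpha^2}}2\le\varphi\alpha .\tag{4}$$
In particular, it converges exponentially to a unique co-evolutionary equilibrium whenever $\gamma<1-\alpha^2$. The critical susceptibility of markets with one influencer is $1/\varphi=0.618\ldots$ □

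### C. Discussion on the conditions in Theorem 3.2

The constant has a frequency-domain explanation. The impulse response from $s$ to a follower in the audience starts with $1$, and its $k$-th term lies in $[0,\alpha^k]$. By [9], [10], its zeros have modulus at most $\varphi\alpha$. That observation covers one fixed active constraint. Theorem 3.2 shows that switching between constraints and disagreement between firms add nothing to the worst case.

For $\alpha>1/\varphi$, the condition $\tau\max_vd_v<1-\alpha^2$ still guarantees convergence. We do not claim that this refinement is sharp when $\gamma<\alpha$.

## IV. On the overlap between audiences

### A. Disjoint and nested audiences

For two simple audience patterns, the threshold does not depend on $m\ge2$.

**Theorem 4.1.** Let $m\ge2$ and let budgets be separate.

(i) Every market with pairwise disjoint audiences has rate $\alpha+\gamma$. Conversely, if $\alpha+\gamma>1$ and $\underline\omega>0$, some such market with these $\alpha,\gamma$ has an unstable equilibrium for all $\omega\ge\underline\omega$.

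(ii) Every market with $S_1\supseteq\dots\supseteq S_m$ and $Q_1=\dots=Q_N$ has rate $2\alpha$.

Both classes have critical susceptibility $1/2$. □

### B. Arbitrary audiences

When audiences overlap freely, holding a few followers at their limits may require large changes in advertising that almost cancel on those followers. The effect on everyone else is measured by
$$g_m=\max\big\{\|I_2-C^\top M^{-1}D\|:\ M\in\mathcal M_m,\ C,D\in\mathcal C_m\big\}.\tag{5}$$

**Theorem 4.2.** Consider aligned markets with $m$ influencers.

(i) Every such market, seasonal or not, has rate $g_m\alpha$.

(ii) For seasonal markets, the critical susceptibility is exactly $1/g_m$.

(iii) For constant data, the class is fragile at every $\alpha<1$ with $\alpha>(1+1/m)^2/g_m$.

(iv) We have $g_1=\varphi$ and $g_2=\varphi^2$. For $m\le2$, the critical susceptibility is $1/g_m$ with constant data too.

(v) As $m\to\infty$, $g_m=m^{(1/2+o(1))m}$. □

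Neither requirement in the definition of an aligned market can be removed.

**Proposition 4.3.** Let $m=2$, $\alpha\in(0,1)$ and $\omega>0$. Each of the following classes contains a market with an unstable equilibrium, whose game is strongly monotone on its strategy set:

(i) markets with separate budgets, equal strengths and $Q_i=q_iI$;

(ii) markets with one firm, $Q_1=I$ and disjoint audiences. □

The experiments of [1] combine overlapping audiences, unequal $Q_i$, total budgets and unequal strengths. In that generality, no condition on $\alpha$ alone can ensure convergence.

## V. Case study: A sales cycle among sixteen followers

Consider the graph $K_{8,8}$ with unit weights. An influencer of strength one is followed by the left side and by one follower $o$ on the right. Take $\alpha=3/4$, as in [1], and $\tau=1/12$, so that $\gamma=\alpha$.

Let $\xi_0,\xi_1,\xi_2$ be the purchases of $o$, of each left follower, and of each remaining follower. Then
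$$\xi_0^+=\frac{8\xi_1}{12}+s,\qquad \xi_1^+=\frac{\xi_0+7\xi_2}{12}+s,\qquad \xi_2^+=\frac{8\xi_1+\xi_2}{12}.$$
Let $\omega=1$, $Q_i=I$, $R_i=N/288$ and $\bar x_i=c=4932\cdot\mathbf 1$. Take large budgets and the income cap $28008$, which means $s\le2334$.

The v-GNE minimizes $\frac12\|x^+-c\|^2+\frac14s^2$ over the feasible values of $s$. At both states below, this function decreases on the whole feasible interval, so the firms choose its right endpoint:
$$(4932,3861,3384)\xrightarrow{\ s=2334\ }(4908,4719,2856)\xrightarrow{\ s=1786\ }(4932,3861,3384).$$
The income cap and the limit of $o$ bind in turn.

This cycle is locally attracting. Over one period, $\xi_0$ is reset and deviations of $(\xi_1,\xi_2)$ are multiplied by $\frac1{144}\left[\begin{smallmatrix}64&-49\\8&57\end{smallmatrix}\right]$, whose $\infty$-norm is below one. Deviations that sum to zero within a class are multiplied by $0$ or $1/12$ at each step. Halving $\tau$ gives $\gamma=3/8<1-\alpha^2$, and Theorem 3.2 then ensures global convergence without any tax.

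Near the second state, $s$ has slope $\sqrt8/12>0.23$ as a function of $x$. For $N=1$, the estimate of [1, Lemma 2.4(ii)] would bound this slope by $\sqrt{520}/114<0.21$.

## VI. Conclusion

Production limits can destabilize an influencer market through a local mechanism that does not depend on the tax rate. For the classes studied here, the worst case is set by the followers' susceptibility and by how audiences overlap. Two questions remain open: whether (4) is sharp for $\gamma<\alpha$, and whether $1/g_m$ is the exact threshold for constant data when $m\ge3$.

## Appendix

*Proof of Lemma 2.3:* The constraints are polyhedral, so a feasible $y$ is a v-GNE exactly when, for all $i,h$,
$$r_{ih}y_{ih}+\nu_{ih}+\pi_i+\lambda_h+\kappa_h\sum_{v\in S_h}\big(q_{iv}(x_v^+-\bar x_{iv})+\mu_v\big)=0.\tag{6}$$
The multipliers $\nu_{ih},\pi_i,\lambda_h,\mu_v$ belong to the scalars $y_{ih}$, $\sum_hy_{ih}$, $\sum_iy_{ih}$, $x_v^+$, respectively. Each lies in the normal cone of the interval that constrains its scalar. Hence the difference of a multiplier and the difference of its scalar have a nonnegative product. Subtracting two copies of (6) gives
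$$r_{ih}\Delta y_{ih}+\Delta\nu_{ih}+\Delta\pi_i+\Delta\lambda_h+\kappa_h\sum_{v\in S_h}\big(q_{iv}\Delta x_v^++\Delta\mu_v\big)=0.\tag{7}$$

(i) Here $\pi=0$. Suppose $\Delta s_h>0$, and choose $i$ with $\Delta y_{ih}>0$. If $\Delta x_v^+>0$ for all $v\in S_h$, the left side of (7) is positive. So some $v\in S_h$ has $z_v+\Delta s_h=\Delta x_v^+\le0$, that is, $z_v\le-\Delta s_h<0$. The case $\Delta s_h<0$ is symmetric.

(ii) Write $q_v$ for the common value of $q_{iv}$. For $\eta\in\mathbb R^{Nm}$, let $s_h(\eta)=\kappa_h\sum_i\eta_{ih}$. Consider four kinds of affine functions $\ell_j$, each with a coefficient $t_j$:

| $\ell_j(\eta)$ | $t_j$ |
|---|---|
| $\eta_{ih}$ | $r_{ih}\Delta y_{ih}+\Delta\nu_{ih}$ |
| $\sum_h\eta_{ih}$, if $\beta_i<\infty$ | $\Delta\pi_i$ |
| $\sum_i\eta_{ih}$ | $\Delta\lambda_h$ |
| $z_v+(Es(\eta))_v$ | $q_v\Delta x_v^++\Delta\mu_v$ |

Equation (7) says that $\sum_jt_j\nabla\ell_j=0$. Moreover, $t_j\ell_j(\Delta y)\ge0$, with strict inequality for the first kind when $\Delta y_{ih}\ne0$.

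Define a polyhedron $\mathcal P$ by requiring $\ell_j(\eta)=0$ if $\ell_j(\Delta y)=0$, and $\ell_j(\eta)\ell_j(\Delta y)\ge0$ otherwise. It contains $\Delta y$. For a recession direction $f$, the numbers $t_j\nabla\ell_j^\top f$ are nonnegative and sum to zero, so all vanish. This gives $f_{ih}=0$ when $\Delta y_{ih}\neq0$. The remaining entries of $f$ vanish by the definition of $\mathcal P$. Thus $\mathcal P$ is bounded, and $\Delta y$ is a convex combination of its vertices.

A vertex $\hat\eta$ is the unique solution of its active equations $\ell_j=0$. Those of the first two kinds define a subspace. Let $\mathcal L$ be its image under $s(\cdot)$. Taking one firm at a time, we see that $\mathcal L$ is spanned by vectors $e_h$ and $e_h-e_{h'}$. The latter occur only if some $\beta_i$ is finite, in which case all $\kappa_h$ are equal. Hence $\mathcal L^\perp$ is defined by setting some coordinates to zero and equating others, so it is spanned by 0/1 vectors. With separate budgets, it is spanned by coordinate vectors.

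The other active equations read $s_h=0$ or $(Es)_v=-z_v$. Any solution of these in $\mathcal L$ lifts to a solution of all the active equations, and therefore equals $s(\hat\eta)$. So $s(\hat\eta)$ is the unique solution of a system with 0/1 rows and right-hand sides $0$ or $-z_v$. Selecting $m$ independent rows proves the claim.

(iii) If $\Delta x=0$, then (i) or (ii) gives $\Delta s=0$, and so $\Delta x^+=0$. Multiplying (7) by $\Delta y_{ih}$ and summing yields $\sum r_{ih}(\Delta y_{ih})^2\le0$. This proves uniqueness. By (6), the graph of the solution map is a finite union of polyhedra. A single-valued map with such a graph and a convex domain is continuous and piecewise affine, hence Lipschitz. ■

*Proof of Lemma 3.1:* We first show how to hold chosen followers at their limits. Consider a connected follower graph with unit strengths, so that $\kappa_h=\kappa=\omega\tau$. Suppose that $H,H'$ are disjoint sets of $m$ followers, and that the rows of $E$ on each form the matrix $M$. Set
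$$x^*=(I-A)^{-1}E\mathbf 1,\qquad c=x^*+\mathbf 1-\mathbf 1_H,\qquad \bar x_i=x^*+\mathbf 1_{H'} .$$
Connectivity gives $x^*>0$. Since $M$ has no zero row,
$$A(x^*+\mathbf 1)\le x^*-E\mathbf 1+\alpha\mathbf 1<c,\tag{8}$$
so Standing Assumption 2.1(iii) holds. Take $Q_i=I$ and $R_i=rI$, with separate budgets and caps all larger than $1/(\underline\omega\tau)$.

At $x=x^*+\delta$, consider $s=\mathbf 1-M^{-1}(A\delta)_H$ and $y_i=s/(N\kappa)$. The limits on $H$ hold with equality. For small $\delta$, all other constraints are slack. Condition (6) becomes
$$M^\top\mu_H=E^\top(\bar x_i-x^+)-\frac r{N\kappa^2}\,s .$$
At $\delta=0$ this gives $\mu_H=\mathbf 1-\frac r{N\kappa^2}M^{-\top}\mathbf 1$. Choose $r$ so small that this vector is positive for all $\omega\ge\underline\omega$. For each such $\omega$ and all small $\delta$, our candidate is then the unique v-GNE. Thus $x^*$ is an equilibrium, and near it
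$$\delta^+=A\delta-EM^{-1}(A\delta)_H .\tag{9}$$
This map depends on neither $r$ nor $\omega$. Small deviations with $\delta_H=0$ are admissible states. It therefore suffices to find an invariant subspace of such deviations on which (9) has spectral radius above one.

(i) Besides $H$ and $H'$, take two groups $V_1,V_2$ of $L$ followers each. Members of $V_j$ follow influencer $h$ exactly when $C_{hj}=1$. The edges are as follows:

- If $\Sigma=J$, join $V_1$ completely to $V_2$.
- If $\Sigma=I$, make each group a clique and join the two by a perfect matching.
- Join the $l$-th members of $H$ and $H'$ to all of $V_j$, where $D_{lj}=1$.

All degrees lie in $[L,L+3m]$. Set $\tau=\gamma/\max_vd_v$.

The vectors that vanish on $H$ and take a constant value $\xi_j$ on each $V_j$ form an invariant subspace of (9), of dimension $m+2$. As $L\to\infty$, the values of $A\delta$ on the groups tend to $(\alpha-\gamma)\xi+\gamma\Sigma\xi$, and $(A\delta)_H$ tends to $\gamma D\xi$. So the restriction of (9) converges to a block triangular matrix with diagonal block
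$$(\alpha-\gamma)I+\gamma(\Sigma-C^\top M^{-1}D).$$
Its spectral radius exceeds one for large $L$.

(ii) Take four groups of size $L$. The groups $V_1,V_2$ follow influencers according to the columns of $C$, and $W_1,W_2$ according to the columns of $D$. Join $V_j$ completely to $W_j$, and join $V_1$ to $V_2$ by a perfect matching.

Add sets $H_0,H_0'$ with rows $M$, joined to $W_1,W_2$ according to $D$. Add sets $H_1,H_1'$ with rows $M^\top$, joined to $V_1,V_2$ according to $C$. All degrees are $L+O(m)$. Set $\tau=\alpha/\max_vd_v$.

Use the limits and set points built from $H_0,H_0'$ at even steps, and those built from $H_1,H_1'$ at odd steps. The state $x^*$ is the same for both, and (8) holds for both. Take $r$ small enough for both.

Let $G=I-C^\top M^{-1}D$, and let $\xi,\psi\in\mathbb R^2$ be the deviations on the $V$ and $W$ groups. In the limit $L\to\infty$, an even step gives $\xi^+=\alpha G\psi$, and an odd step gives $\psi^+=\alpha G^\top\xi$. Restrict the two-step map to the vectors that are constant on groups and vanish on $H_1$. Its limit is block triangular with diagonal block $\alpha^2G^\top G$. This block has the eigenvalue $\alpha^2\|G\|^2>1$, so $x^*$ is unstable for large $L$. ■

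*Proof of Theorem 3.2:* Let $\operatorname{osc}_S(\delta)$ be the length of the smallest interval containing $0$ and all $\delta_v$ with $v\in S$. This is a seminorm. Write $\delta=\Delta x$.

Under the hypotheses of Lemma 2.3(i), the interval defining $\operatorname{osc}_{S_h}(A\delta)$ contains $-\Delta s_h$. Its translate by $\Delta s_h$ therefore contains $0$ and all $\delta_v^+$ with $v\in S_h$. With (3), this gives
$$\operatorname{osc}_{S_h}(\delta^+)\le(\alpha-\gamma)\operatorname{osc}_{S_h}(\delta)+\gamma\operatorname{osc}_{S_h}(P\delta).\tag{10}$$

Now let $m=1$ and $S=S_1$. Say that a pair $(a,b)\ge0$ *dominates* $\delta$ if
$$-b\le\delta_v\le a\quad(v\notin S),\qquad \operatorname{osc}_S(\delta)\le a+b .$$
Such a vector cannot have both an entry above $a$ and an entry below $-b$.

Suppose it has no entry below $-b$. Then all entries of $\delta$, and hence of $P\delta$, lie in $[-b,a+b]$. Outside $S$ we have $\delta^+=A\delta$. So (3) and (10) give
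$$-\alpha b\le\delta_v^+\le\alpha a+\gamma b\quad(v\notin S),\qquad \operatorname{osc}_S(\delta^+)\le\alpha(a+b)+\gamma b .$$
Thus $(\alpha a+\gamma b,\alpha b)$ dominates $\delta^+$. In the other case, $(\alpha a,\gamma a+\alpha b)$ does, by symmetry.

At each step the pair is therefore multiplied by $\left[\begin{smallmatrix}\alpha&\gamma\\0&\alpha\end{smallmatrix}\right]$ or by its transpose. Both have spectral norm $\rho$. Starting from $a_0=b_0=\|\delta_0\|_\infty$, we obtain
$$\|\delta_k\|_\infty\le a_k+b_k\le2\rho^k\|\delta_0\|_\infty .$$
Since $\rho$ is the positive root of $t^2-\gamma t-\alpha^2$, we have $\rho<1$ exactly when $\gamma<1-\alpha^2$. Also, $\gamma\le\alpha$ gives $\rho\le\varphi\alpha$.

For fragility, apply Lemma 3.1(i) with $\gamma=\alpha$, $M=1$, $C=D=(1,0)$ and $\Sigma=J$. The resulting matrix $\alpha\left[\begin{smallmatrix}-1&1\\1&0\end{smallmatrix}\right]$ has the eigenvalue $-\varphi\alpha$. ■

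*Proof of Theorem 4.1:* For the rate in (i), let $S_0$ be the set of followers who follow nobody. Inequality (10) holds for $S_0$ too. Put $V(\delta)=\max_{0\le h\le m}\operatorname{osc}_{S_h}(\delta)$, so that $\|\delta\|_\infty\le V(\delta)\le2\|\delta\|_\infty$. Then $V(P\delta)\le2V(\delta)$, and (10) yields $V(\delta^+)\le(\alpha+\gamma)V(\delta)$.

For (ii), take a vector $s=-M^{-1}\zeta$ from Lemma 2.3(ii). Put $p_0=0$ and $p_h=s_1+\dots+s_h$. By nesting, every entry of $Es$ is some $p_h$. The equations defining $s$ read $p_h=p_{h-1}$ or $p_h=-z_v$.

Equations of the first type split $\{0,\dots,m\}$ into blocks on which $p$ is constant. Since $s$ is uniquely determined, each block either contains $0$ or carries an equation of the second type. Hence $\|Es\|_\infty\le\|z\|_\infty$. By convexity, $\|\delta^+\|_\infty\le2\|z\|_\infty\le2\alpha\|\delta\|_\infty$.

For the converses, take $M=I$ in the disjoint case, and the lower triangular matrix of ones in the nested case. Let $C^\top$ consist of the first two rows of $M$, let the first two rows of $D$ form $J$, and let $\Sigma=I$. Then $\Sigma-C^\top M^{-1}D=I-J$ has the eigenvalue $2$. Lemma 3.1(i) gives an unstable market with the required audience pattern whenever $\alpha+\gamma>1$. Taking $\gamma=\alpha$ proves fragility above $1/2$. ■

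*Proof of Theorem 4.2:* (i) For $z\in\mathbb R^n$, define
$$u(z)=\big(\max\{0,\max_vz_v\},\ \min\{0,\min_vz_v\}\big)^\top,\qquad V(z)=\|u(z)\|.$$
Both $u_1$ and $-u_2$ are nonnegative and convex, so $V$ is convex. Moreover, $\|z\|_\infty\le V(z)\le\sqrt2\|z\|_\infty$, and $V(A\delta)\le\alpha V(\delta)$ by (3).

Let $z=A\delta$ and $u=u(z)$. Each $\zeta$ in Lemma 2.3(ii) lies in the box $[u_2,u_1]^m$, whose vertices are the vectors $Du$ with $D\in\mathcal C_m$. So $\delta^+$ is a convex combination of vectors $z+Es$ with $s=-M^{-1}Du$.

Given such an $s$, let $C\in\mathcal C_m$ have row $h$ equal to $(1,0)$ exactly when $s_h>0$. Every entry of $z+Es$ lies between $(u+C^\top s)_2\le0$ and $(u+C^\top s)_1\ge0$. Therefore
$$V(z+Es)\le\|(I-C^\top M^{-1}D)u\|\le g_mV(z).$$
By convexity, $V(\delta^+)\le g_m\alpha V(\delta)$. This is a one-step estimate, so it also covers seasonal markets.

(ii) Combine (i) with Lemma 3.1(ii), applied to a maximizer of (5).

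(iii) Let $\chi$ be the maximum of $\frac12\sigma^\top M^{-1}\varepsilon$ over $M\in\mathcal M_m$ and $\sigma,\varepsilon\in\{\pm1\}^m$. We prove fragility for $\alpha(1+\chi)>1$, together with
$$1+\chi\le g_m\le(1+1/m)^2(1+\chi).\tag{11}$$
These two facts imply the claim.

Let $U=\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$. The relations $\sqrt2\,CU=[\mathbf 1\ \ \sigma]$ and $\sqrt2\,DU=[\mathbf 1\ \ \varepsilon]$ identify $\mathcal C_m$ with the set of sign vectors. For $G=I-C^\top M^{-1}D$,
$$\hat G:=UGU=I-\tfrac12[\mathbf 1\ \ \sigma]^\top M^{-1}[\mathbf 1\ \ \varepsilon].$$
Choose $M,\sigma,\varepsilon$ so that $\hat G_{22}=1+\chi$. This proves the left inequality in (11).

The matrix $-GJ$ is similar to $\hat G\operatorname{diag}(-1,1)$. At the point $1+\chi$, the characteristic polynomials of $G$ and $-GJ$ therefore take the values $-\hat G_{12}\hat G_{21}$ and $\hat G_{12}\hat G_{21}$. One of these is nonpositive, so one of the two matrices has a real eigenvalue at least $1+\chi$. Since $GJ=J-C^\top M^{-1}(DJ)$, Lemma 3.1(i) with $\gamma=\alpha$ gives fragility in either case.

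For the right inequality in (11), associate with any $M\in\mathcal M_m$ the $\pm1$ matrix
$$Z=\begin{bmatrix}1&\mathbf 1^\top\\\mathbf 1&\mathbf 1\mathbf 1^\top-2M\end{bmatrix},\qquad Z^{-1}=e_1e_1^\top-\tfrac12[-\mathbf 1\ \ I]^\top M^{-1}[-\mathbf 1\ \ I].\tag{12}$$
Let $X$ be the maximum of $p^\top Z^{-1}p'$ over all invertible $\pm1$ matrices $Z$ of order $m+1$ and all $p,p'\in[-1,1]^{m+1}$. For unit vectors $a,b\in\mathbb R^2$, take $p=(a_1,-a_2\sigma)$ and $p'=(b_1,-b_2\varepsilon)$. Then
$$a^\top\hat Gb=a_2b_2+p^\top Z^{-1}p'.$$
This holds for every $M,\sigma,\varepsilon$, so $g_m\le1+X$.

Now let $Z,p,p'$ attain $X$. Set one entry of $p$ and one entry of $p'$ to zero, chosen independently and uniformly. The mean of the resulting bilinear form is $(m/(m+1))^2X$. So some $m\times m$ submatrix of $Z^{-1}$ attains at least this value on a pair of sign vectors.

By permuting and negating rows and columns of $Z$, we may assume that this submatrix is the lower right block and that $Z$ has the form (12). The block is then $-\frac12M^{-1}$. Hence $X\le(1+1/m)^2\chi$, which proves (11).

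(iv) For $m=1$, the matrices in (5) are $I-e_je_l^\top$, with norm $1$ or $\varphi$. Theorem 3.2 gives the threshold.

Let $m=2$. If $C$ and $D$ are permutation matrices, they can be absorbed into $M$. The six matrices $I-M^{-1}$ have norms $0,1,1,2,\varphi^2,\varphi^2$.

Otherwise, after transposing if necessary, $C=\mathbf 1e_j^\top$. The vector $\mathbf 1^\top M^{-1}$ is $(1,1)$, $(1,0)$ or $(0,1)$. So $C^\top M^{-1}D$ is nonnegative and its entries sum to at most $2$. The squared Frobenius norm of $G$ is then at most $6<\varphi^4$. Thus $g_2=\varphi^2$.

For $M=\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$ and $C=D=I$, the matrix $G=\left[\begin{smallmatrix}1&-1\\-1&2\end{smallmatrix}\right]$ has the eigenvalue $\varphi^2$. Lemma 3.1(i) with $\Sigma=I$ and $\gamma=\alpha$ gives fragility above $1/\varphi^2$.

(v) Let $\theta_m$ be the largest absolute value of an entry of $M^{-1}$ over $M\in\mathcal M_m$. Alon and Vu [14] proved that $\theta_m=m^{(1/2+o(1))m}$. Since $\theta_m\le2\chi\le m^2\theta_m$, the claim follows from (11). ■

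*Proof of Proposition 4.3:* Both constructions have a distinguished follower $o$. We take $x^*=(I-A)^{-1}E\mathbf 1$ and $c=x^*+\mathbf 1-e_o$, so that (8) holds. Unspecified budgets and caps are large. As in Lemma 3.1, positive multipliers determine the active constraints near $x^*$. We consider deviations with $\delta_o=0$.

(i) Follower $o$ and a group of $L$ others follow both influencers. Two more followers, labelled $h=1,2$, follow only influencer $h$. The only edge between followers joins $o$ and $1$. All weights and strengths are one, and $\tau=\alpha/3$.

There are two firms, with $\bar y_{12}=\bar y_{21}=0$. Set
$$q_{1,2}=1\pm(L+2)^{-1/2},\qquad R_h=\frac{(\omega\tau)^2}8I,\qquad \bar x_h=x^*+\frac{e_h}{4q_h}.$$
The audiences have size $L+2$ and share $L+1$ followers. Since $q_1+q_2=2$ and $q_1q_2(L+2)^2>(L+1)^2$, the game is strongly monotone in $(y_{11},y_{22})$. Condition (6) holds at $x^*$ with $s=\mathbf 1$ and $\mu_o=1/8$.

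Let $\xi$ be the deviation on the group. The limit of $o$ forces $\Delta s_1+\Delta s_2=-\tau\delta_1$. Consequently,
$$\xi^+=\tau(\xi-\delta_1),\qquad \delta_1^++\delta_2^+=2\tau\delta_2 .$$
Eliminating $\Delta\mu_o$ between the two firms' equations (7) gives
$$\tfrac94\delta_1^+=\tau L(q_1-q_2)(\delta_1-\xi)+\tfrac\tau8\delta_1+2\tau q_2\delta_2 .$$
As $L\to\infty$, we have $L(q_1-q_2)\to\infty$. The trace of the map $(\xi,\delta_1,\delta_2)\mapsto(\xi^+,\delta_1^+,\delta_2^+)$ thus tends to infinity, and $x^*$ is unstable for large $L$.

(ii) Take $S_1=\{o,o'\}$ and $S_2=\{v\}$, with a single unit edge between $o$ and $v$. Let $\tau=\alpha/2$, $w_2=1$ and $w_1\in(0,\tau)$. The firm has $R_1=rI$, total budget $1/\kappa_1+1/\kappa_2$, and set point $x^*+e_{o'}+(w_1/2)e_v$.

At $x^*$ and $s=\mathbf 1$, the multipliers solving (6) satisfy $\pi_1\to\kappa_1/2$ and $\mu_o\to1/2$ as $r\to0$. For small $r$, both the total budget and the limit of $o$ therefore bind near $x^*$. They force $\Delta s_1=-\tau\delta_v$ and $\Delta s_2=-\Delta s_1/w_1$. Hence $\delta_v^+=(\tau/w_1)\delta_v$, and $\tau/w_1>1$. ■
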